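# The Bullwhip Effect of Learning: Minimax Regret and Equilibrium Computation in Multi-Tier Newsvendor Pricing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product passes through $n\ge2$ firms. Each posts a unit price to the next, and the last is a price-setting newsvendor. Nothing is known about demand except that it falls with the retail price. We determine how fast such a chain can learn. Measured against exact Stackelberg profits, the minimax regret of the worst-off firm is $\tilde\Theta(T^{1-1/(3\cdot2^{n-2}+1)})$. Finding an $\eta$-optimal wholesale price for the top firm takes $\tilde\Theta(\eta^{-3\cdot2^{n-1}})$ demand experiments, and $N$ experiments give vanishing error exactly when $\log_2\log_2N-n\to\infty$. The upper bounds need no sharing of data, while the lower bounds hold for a planner who sees everything. For any fixed $\beta$, the doubly exponential number of experiments remains necessary in every $C^\beta$ neighbourhood of linear demand with small Gaussian noise.

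## 1 Introduction

A single firm can learn a retail price and an order quantity with regret $\tilde O(T^{2/3})$ and no parametric model of demand [KL03, CCO+22]. Goods, however, usually pass through several independent firms, each adding a markup [Spe50]. The best markup for one firm depends on the reactions of all the firms below it, and those reactions depend on a demand curve that is still being learned.

Liu and Rong [LR24] posed the two-firm version of this problem as the *Newsvendor pricing game*. Their supplier posts a wholesale price, and their optimistic retailer chooses a retail price and an order. For linear demand they state a bound of $O(\sqrt{T\log T})$ on the supplier's regret. Their retailer sets his price as if there were no inventory risk, so the bound on his own regret is linear in $T$. They name the linear demand model as a limitation.

Behind their work lies a basic question. Can every firm in a supply chain learn to earn its exact Stackelberg profit, and how much slower is this than learning in an integrated firm? We answer it for arbitrary downward-sloping demand and chains of any length.

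All firms can learn, but each tier takes a square root of the statistical error. The demand curve facing a firm is the slope of its customer's convex profit function, and a convex function known to accuracy $\epsilon$ has a slope known only to accuracy about $\sqrt\epsilon$. Our main task is to show that this loss can occur at every tier in a single market. We call it a bullwhip effect, after the upstream growth of order variance [LPW97]. The classical effect is reduced by centralizing demand data [CDRS00]. Here, centralizing the data does not change the exponents.

### 1.1 Key Contributions

1. We find the minimax regret exponent for every $n\ge2$ (Theorem 1). It is attained by an algorithm in which each firm sees only its own transactions.
2. We find the minimax error of equilibrium computation, with constants independent of $n$ (Theorem 2). This gives a threshold at depth $\log_2\log_2N$.
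3. We show that the doubly exponential cost of computation is already present next to the linear Gaussian model of [LR24] (Theorem 3).

Up to logarithmic factors, the first rates are as follows.

| Firms | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Minimax regret | $T^{3/4}$ | $T^{6/7}$ | $T^{12/13}$ | $T^{24/25}$ |
| Experiments for error $\eta$ | $\eta^{-6}$ | $\eta^{-12}$ | $\eta^{-24}$ | $\eta^{-48}$ |

## 2 Model Formulation

**Definitions:** Firm $1$ is the retailer (he), firm $n$ is the supplier (she), and the others are resellers. Firm $k$ buys at unit price $c_k$, with $c_n=0$.

### 2.1 The Repeated Game

Each round $t=1,\dots,T$ runs as follows.

1. For $k=n,\dots,2$, firm $k$ sees $c_k$ and posts $c_{k-1}\in[0,1]$.
2. The retailer sees $c_1$ and chooses a retail price $p\in[0,1]$ and an order $b\in[0,1]$. The order is passed up the chain and filled.
3. A fresh demand $D(p)\in[0,1]$ is drawn and observed. Unsold stock perishes.

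With $u(p,b)=p\,\mathbb E\min\{D(p),b\}$, the expected profits are
$$\mathcal G_1=u(p,b)-c_1b,\qquad \mathcal G_k=(c_{k-1}-c_k)b\quad(k\ge2).$$

**Assumption:** A *market* is any family of demand laws such that $\mathbb P(D(p)>x)$ is nonincreasing in $p$ for each $x$.

**Best Responses:** Let $U(b)=\sup_pu(p,b)$. Backward induction gives the profit $W_k(c)$ of a fully informed firm $k$ that buys at price $c$:
$$W_1(c)=\max_{b\in[0,1]}\{U(b)-cb\},\qquad W_{k+1}(c)=\max_{a\in[c,1]}(a-c)Q_k(a).$$
Here $Q_k(c)$ is that firm's order. We take $Q_1(c)$ to be the largest maximizing $b$, let $a_{k+1}(c)$ be the smallest maximizing $a$, and set $Q_{k+1}(c)=Q_k(a_{k+1}(c))$.

**Regret:** The regret of firm $k$ is
$$R_k=\mathbb E\sum_{t=1}^T\big(W_k(c_k^t)-\mathcal G_k^t\big).$$
For $n=2$ these are the contextual and Stackelberg regrets of [LR24], with exact best responses. We always have $R_1\ge0$, but the other regrets can be negative. Let $\mathfrak R_n(T)$ be the infimum over joint policies of the supremum over markets of $\max_kR_k$. A joint policy may be run by a planner who sees all the data.

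### 2.2 Approximate Stackelberg Equilibrium

Against fully informed followers, a supplier price $a$ has *loss*
$$\mathcal L(a)=W_n(0)-aQ_{n-1}(a).$$
An *experiment* chooses a retail price $p$ and observes $D(p)$. Let $\mathfrak L_n(N)$ be the minimax expected loss of a price chosen after $N$ adaptive experiments.

### 2.3 Literature Review on Learning in Stackelberg Games

| Source | Setting | Result |
|---|---|---|
| [LSTW21] | One seller, pricing queries | $\tilde\Theta(\eta^{-3})$ queries |
| [CCO+22] | Two firms, exogenous retail price, density bounded below | Supplier regret $\tilde O(T^{2/3})$ |
| [LR24] | Two firms, linear demand, proxy response | Supplier $\tilde O(\sqrt T)$, retailer $O(T)$ |
| [DIJ+24] | Two players, finite general-sum game | $\tilde\Theta(T^{2/3})$ for relaxed benchmarks |
| [SBD+25] | Depth $n$, finite actions, action-contingent transfers | $\tilde O(T^{1-1/(2n^2)})$ |
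| This paper | Depth $n$, unit prices, any market | $\tilde\Theta(T^{1-1/(3\cdot2^{n-2}+1)})$ |

In general games, exact Stackelberg values cannot be learned from noisy rewards [BJWX21, DIJ+24]. Other work on wholesale pricing under learning treats two firms [ZZH22, DSV26]. Hinnosaar [Hin19] solves long pricing chains under full information and conditions on the higher derivatives of demand. The closest learning result for hierarchies is the upper bound of [SBD+25], whose contracts are different. Corollary 1 shows that its polynomial dependence on depth is impossible with unit prices.

Several of our tools are known. Letting followers finish learning first appears in [CCO+22, DIJ+24, SBD+25], and resolving near-ties in the leader's favour appears in [BJWX21]. Lowering a price by $\sqrt\epsilon$ to absorb an error $\epsilon$ is a standard argument attributed to Nisan (see [BBHM08], and [LC24] for learning agents). Hiding a good price among equally profitable ones comes from [KL03], and ironing comes from [Mye81]. The new ingredients are the iterated construction of Lemma 3, the regret inequalities of Appendix C.2, and the propagation argument of Appendix D.4.

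### 2.4 Economic Theory of the Chain

**Lemma 1 (Envelope Formula).** *The maxima above exist. Each $Q_k$ is nonincreasing and left-continuous, and $W_k(c)=\int_c^1Q_k(a)\,da$. In particular, for $c>0$ the left derivative of $W_k$ at $c$ is $-Q_k(c)$.* (Proof in Appendix A.1.)

A *ladder* $v$ is a list of rungs $(q_i,v_i)$ with quantities $0=q_0<q_1<\dots<q_r\le1$ and values $1\ge v_1\ge\dots\ge v_r>0$. Define
$$Q^v(a)=\max\{q_i:v_i\ge a\},\qquad W^v(c)=\max_i\,q_i(v_i-c)^+,$$
with $\max\emptyset=0$. The *average* $\mathsf Av$ is the ladder with the same quantities and with values
$$(\mathsf Av)_i=\frac1{q_i}\sum_{j\le i}(q_j-q_{j-1})v_j.$$

**Lemma 2 (Averaging Undoes One Tier).** *If $W_k=W^{\mathsf Av}$, then $Q_k(a)=Q^v(a)$ for $a>0$, and $W_{k+1}=W^v$.* (Proof in Appendix A.2.)

We use this to run the chain backwards. Fix $\rho\in(0,1/2]$ and put
$$g_j=\frac{\rho^{2^j}}4,\qquad \delta_j=\frac{\rho^{2^j}}{32\cdot4^j},\qquad\text{so that }\ \delta_{j+1}=g_j\delta_j.$$
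Start from the ladders $v^0=\big((\tfrac12,1),(1,\tfrac34)\big)$ and $\tilde v^0=\big((\tfrac12,1),(1,\tfrac34+\delta_0)\big)$. Given $v^j$ and $\tilde v^j$, with last values $z_j$ and $\tilde z_j$, insert the same rung $(1-g_j,\tilde z_j)$ into both. Call the results $s^j$ and $\tilde s^j$, and set $v^{j+1}=\mathsf As^j$ and $\tilde v^{j+1}=\mathsf A\tilde s^j$.

**Lemma 3 (Each Tier Squares the Difference).** *These lists are ladders with values in $[3/4,1]$. The ladders $v^j$ and $\tilde v^j$ differ only in their last value, and $\tilde z_j-z_j=\delta_j$. Moreover, $W^{s^j}=W^{v^j}$ and $W^{\tilde s^j}=W^{\tilde v^j}$.* (Proof in Appendix A.3.)

**Sketch of Proof:** The inserted rung is ironed out, so it does not affect the seller's profit. Yet it confines the difference between the two ladders to a step of width $g_j$, which is proportional to $\delta_j$. Averaging then multiplies the difference by that width.

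## 3 Online Learning Algorithms

### 3.1 Optimism through Generous Ordering

The optimism that helps an upstream firm is optimism about quantity. In our algorithm, each follower places the largest order that is nearly optimal for it.

**Algorithm 1 (Generous Ordering).** The input is an integer $m\ge1$. Put
$$\epsilon=1/m,\qquad \mathcal P=\{0,\epsilon,\dots,1\},\qquad \ell=\lceil m^2\ln(2m)\rceil,\qquad \tau_k=16\,\epsilon^{2^{1-k}}.$$
Each firm builds a menu of (revenue, quantity) pairs during its own phase. It acts arbitrarily before then.

1. In phase 1, the retailer posts each positive price in $\mathcal P$ for $\ell$ rounds, with $b=1$. Let $\hat u$ be the empirical version of $u$, with $\hat u(0,b)=0$. His menu is $\hat S_1=\{(\hat u(p,b),b):p\in\mathcal P,\ b\in[0,1]\}$.
2. In phase $k=2,\dots,n$, firm $k$ posts each $a\in\mathcal P$ once and records the resulting order $\hat Q_{k-1}(a)$. Its menu is $\hat S_k=\{(a\hat Q_{k-1}(a),\hat Q_{k-1}(a)):a\in\mathcal P\}$.
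3. After its phase, a firm $k<n$ facing price $c$ computes $\hat W_k(c)=\max_{(y,q)\in\hat S_k}(y-cq)$. Among the entries within $\tau_k$ of this maximum, it plays one with the largest quantity. This quantity is $\hat Q_k(c)$.
4. After her phase, the supplier posts a price $\hat a\in\mathcal P$ maximizing $a\hat Q_{n-1}(a)$.

**Lemma 4 (Accuracy of the Responses).** *Let $h_k=\sqrt{2\tau_k}$. With probability at least $1-\epsilon/2$, the following hold for all $k<n$ and $c\in[0,1]$.*

1. *$\hat Q_k(c)\ge Q_k(c)$. If $c\ge h_k$, then $\hat Q_k(c)\le Q_k(c-h_k)+h_k$.*
2. *After its phase, firm $k$ earns at least $W_k(c)-\tau_k-3\epsilon$ when it faces price $c$.*
3. *$\hat a\hat Q_{n-1}(\hat a)\ge W_n(0)-2\epsilon$.*

(Proof in Appendix B.1.)

### 3.2 Minimax Regret

**Theorem 1 (Minimax Regret).** *Let $\gamma_n=1/(3\cdot2^{n-2}+1)$. There is an absolute constant $C$ such that, for all $n\ge2$ and $T\ge2$,*
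$$2^{-15}n^{-2}\,T^{1-\gamma_n}\ \le\ \mathfrak R_n(T)\ \le\ C\,T^{1-\gamma_n}(\ln T)^{\gamma_n}.$$
*Algorithm 1 attains the upper bound. The guarantee for firm $k$ requires only that firms $1,\dots,k$ follow it.* (Proof in Appendix C.)

**Sketch of Proof:** The upper bound balances about $\epsilon^{-3}$ exploration rounds against the tolerance $\tau_{n-1}$. The lower bound must allow firms to subsidize one another, since regrets are signed. We add one large order to the ladders of Lemma 3, so that the uncertain rung becomes the followers' outside option. One weighted sum of regrets shows that exploring this option has a constant cost per round, whoever pays it. A second shows that any low-regret policy reveals the option's value through the supplier's revenue.

### 3.3 Computing the Stackelberg Equilibrium

**Theorem 2 (Minimax Loss).** *Let $\alpha_n=1/(3\cdot2^{n-1})$. There is an absolute constant $C$ such that, for all $n\ge2$ and $N\ge2$,*
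$$2^{-10}N^{-\alpha_n}\ \le\ \mathfrak L_n(N)\ \le\ C\Big(\frac{\ln N}N\Big)^{\alpha_n}.$$
*Hence, for $n=n(N)$, the minimax loss tends to zero if and only if $\log_2\log_2N-n\to\infty$.* (Proof in Appendix D.1.)

**Sketch of Proof:** For the upper bound, the supplier lowers $\hat a$ by $h_{n-1}$. For the lower bound, we give the retailer one of the nearly identical ladders $v^{n-1}$ and $\tilde v^{n-1}$. The supplier then faces $s^0$ or $\tilde s^0$, which call for different prices.

Demand accuracy $\epsilon$ thus gives loss of order $\epsilon^{2^{1-n}}$, but per-round regret of order $\epsilon^{2^{2-n}}$. In this sense optimism saves exactly one tier.

The size of the class of markets accounts only for the factor $3$ in the exponents.

**Corollary 1 (Two Candidate Markets).** *For each $N\ge2$ there are two markets on which the minimax loss is at least $2^{-10}N^{-1/2^n}$. For each $T\ge2$ there are two markets on which the minimax regret is at least $2^{-15}n^{-2}T^{1-1/(2^{n-1}+1)}$.* (Proof in Appendix D.2.)

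### 3.4 Fragility of Linear Demand

The effect is not confined to stepwise markets. Consider the Gaussian markets
$$D(p)=\min\{1,(\Gamma(p)+\sigma\xi)^+\},\qquad \xi\sim\mathcal N(0,1).$$
Up to units and clipping, $\Gamma_0(p)=1-p$ is the model of [LR24]. For $\iota\in(0,1]$, let $\mathcal C_\beta(\iota)$ be the set of smooth curves $\Gamma$ such that the derivatives of $\Gamma-\Gamma_0$ of orders $0,\dots,\beta$ are bounded by $\iota$.

**Theorem 3 (Lower Bound near Linear Demand).** *Fix integers $n\ge2$ and $1\le\beta\le n$, and put*
$$\kappa=(2\beta+1)2^{n-\beta}-\tfrac12.$$
*There is $\sigma_0(n)>0$ such that, for every $\sigma\in(0,\sigma_0]$ and $\iota\in(0,1]$, the minimax loss over $\mathcal C_\beta(\iota)$ is $\Omega(N^{-1/\kappa})$. This holds even when $\sigma$ is known. The constant depends on $n,\beta,\sigma,\iota$.* (Proof in Appendix D.4.)

**Sketch of Proof:** We add a bump of width $h$ and height $h^\beta$ to the demand curve. At first, each tier divides the height by $h$. Once the height reaches $h^2$, each further tier takes its square root and widens the bump. To profit from it, the supplier must find its location.

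For $\beta=1$, the exponent $\kappa$ is within $1/2$ of the worst case over all markets. For $\beta\ge2$ and $\iota<2/3$, every curve in the class has strictly concave revenue $p\Gamma(p)$. That standard assumption therefore does not remove the effect.

## 4 Conclusion

Every firm in a wholesale-price chain can learn to earn its exact Stackelberg profit, with no parametric assumption and no shared data. Each added firm doubles the exponent of the sample complexity, and no amount of coordination prevents this.

Some gaps remain. Theorems 1 and 2 are tight only up to a logarithmic factor, and Theorem 1 also leaves a factor $n^2$. Theorem 3 is a lower bound on the loss only, and says nothing about realized regret near linear demand. As in [LR24], we do not consider followers who manipulate future wholesale prices.

## A Economic Theory

### A.1 Proof of Lemma 1

Let $S_1=\{(U(b),b):b\in[0,1]\}$ and $S_{k+1}=\{(aq,q):a\in[0,1],\ 0\le q\le Q_k(a)\}$. Then $W_k(c)=\max_{(y,q)\in S_k}(y-cq)$, and $Q_k(c)$ is the largest $q$ among the maximizers.

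The set $S_1$ is compact because $U$ is 1-Lipschitz. If $S_k$ is compact, the maximum exists and $Q_k$ is upper semicontinuous, so $S_{k+1}$ is compact.

Each $W_k$ is convex with subgradient $-Q_k$, and $W_k(1)=0$. This gives monotonicity and the integral formula. A nonincreasing upper semicontinuous function is left-continuous. ∎

### A.2 Proof of Lemma 2

Since the values are nonincreasing,
$$W^{\mathsf Av}(c)=\max_{0\le i\le r}\sum_{j\le i}(q_j-q_{j-1})(v_j-c)=\sum_j(q_j-q_{j-1})(v_j-c)^+.$$
The left derivative is $-Q^v(c)$, so Lemma 1 identifies $Q_k$. Finally, $\max_{a\ge c}(a-c)Q^v(a)=W^v(c)$. ∎

### A.3 Proof of Lemma 3

The inserted quantities $1-g_j$ increase with $j$ and lie in $[7/8,1)$. By induction, insertion and averaging keep the values nonincreasing and in $[3/4,1]$. The ladders $s^j$ and $\tilde s^j$ differ by $\delta_j$ on a last step of width $g_j$. Their averages therefore differ only in the last value, by $g_j\delta_j=\delta_{j+1}$.

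In $\tilde s^j$, the inserted rung has the same value as the last rung and a smaller quantity. Hence $W^{\tilde s^j}=W^{\tilde v^j}$.

For $s^j$, note that the first rung is always $(1/2,1)$. The rung of quantity $1-g_0$ has value at least $1/8$ below $1$ in $s^0$. Each averaging multiplies this deficit by $(1/2-g_0)/(1-g_0)\ge1/4$. The last rung has at least the same deficit, so
$$1-z_j\ge4^{-j}/8=\delta_j/g_j.$$
Mix the first and last rungs with weights $2g_j$ and $1-2g_j$. The mixture has quantity $1-g_j$ and revenue
$$g_j+(1-2g_j)z_j=(1-g_j)z_j+g_j(1-z_j)\ge(1-g_j)\tilde z_j.$$
At every cost, the inserted rung is thus no more profitable than the better of those two rungs. Hence $W^{s^j}=W^{v^j}$. ∎

## B Online Learning Theory

### B.1 Proof of Lemma 4

The empirical distribution function of $\ell$ samples has uniform error above $\epsilon$ with probability at most $2e^{-2\ell\epsilon^2}$ [Mas90]. Also $u(p,b)=p\int_0^b\mathbb P(D(p)>x)\,dx$. By a union bound, with probability at least $1-\epsilon/2$ we have $|\hat u-u|\le\epsilon$ on $\mathcal P\times[0,1]$. Assume this event.

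Since $\tau_{k+1}=4\sqrt{\tau_k}$ and $\epsilon\le\sqrt{\tau_k}/4$,
$$2h_k+2\epsilon\le\tau_{k+1}.\tag{1}$$
We prove the following by induction on $k$, for all $c$.

- **(A)** Some $(y,q)\in\hat S_k$ has $q\ge Q_k(c)$ and $y-cq\ge W_k(c)-2\epsilon$.
- **(B)** $\hat W_k(c)\le W_k(c)+\tau_k-2\epsilon$.

**Base Case:** By monotonicity of demand, rounding $p$ down to the grid lowers $u(p,b)$ by at most $\epsilon$. Taking $b=Q_1(c)$ gives (A). Also $\hat W_1\le W_1+\epsilon$, which gives (B).

**Consequences:** By (B), the entry in (A) is within $\tau_k$ of the maximum. Thus $\hat Q_k(c)\ge Q_k(c)$.

By (A), the entry played has menu profit at least $W_k(c)-2\epsilon-\tau_k$. Menu profit equals true profit for $k\ge2$ and is within $\epsilon$ of it for $k=1$. This proves part 2.

For $c\ge h=h_k$, evaluate the entry played at cost $c-h$. By (B) and Lemma 1,
$$W_k(c)-2\epsilon-\tau_k+h\hat Q_k(c)\le\hat W_k(c-h)\le W_k(c)+hQ_k(c-h)+\tau_k-2\epsilon.$$
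Since $2\tau_k/h=h$, this completes part 1.

**Inductive Step:** Let $a=a_{k+1}(c)$, and round it down to $a'\in\mathcal P$. Then $\hat Q_k(a')\ge Q_k(a)=Q_{k+1}(c)$ and $(a'-c)\hat Q_k(a')\ge W_{k+1}(c)-\epsilon$. This gives (A).

For (B), a grid price $a\le c+h$ earns at most $h$. By part 1, a grid price $a>c+h$ earns
$$(a-c)\hat Q_k(a)\le(a-h-c)Q_k(a-h)+2h\le W_{k+1}(c)+2h.$$
Now (1) gives (B). Part 3 follows from (A) with $k=n$ and $c=0$. ∎

### B.2 From Ladders to Markets

In the lower bounds built from ladders, we let all prices range over $[0,4]$. Dividing all prices and profits by $4$ returns to the original model.

**Lemma 5.** *Let $v$ be a ladder with a marked rung $(q,z)$, where $z\ge3/4$. Suppose this rung is either last, in which case put $y=0$, or followed by a single rung $(1,y)$. Suppose that raising $z$ by $\delta\in(0,1/64]$ gives a ladder $\tilde v$. Then there are markets $M_0,\dots,M_J$ with the following properties.*

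1. *$W_1=W^v$ in $M_0$, and $W_1=W^{\tilde v}$ in each $M_i$ with $i\ge1$.*
2. *In each market, $u(p,b)\le q$ whenever $p>y$.*
3. *Fix any policy. Let $\mathbb P_i$ be the law of its history in $M_i$, and let $N^+$ count the rounds with $p>2z$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le3\delta^2\,\mathbb E_0N^+$ for every $i\ge1$, and $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le7\delta^3\,\mathbb E_0N^+$ for some $i\ge1$.*

*Proof.* In $M_0$, demand equals $d(p)$ with probability $\pi(p)$ and is zero otherwise, where
$$\pi(p)=\max\{\tfrac14,\min\{1,z/p\}\},\qquad d(p)=\begin{cases}1,&p\le y,\\ q,&y<p\le4z,\\ Q^v(p/4),&p>4z.\end{cases}$$
Both functions are nonincreasing, so $M_0$ is a market.

The best profit at price $p$ is $d(p)(p\pi(p)-c)^+$, which is at most $W^v(c)$. The profit of each rung is attained or exceeded at $p=y$, $p=2z$ or $p=4v_i$. Thus $W_1=W^v$.

Put $\zeta=\delta/z\le1/48$ and $p_i=2z(1+\zeta)^i$. Let $J=\lfloor\ln2/\ln(1+\zeta)\rfloor$, so that $J\ge1/(2\zeta)$ and $p_J\le4z$. Obtain $M_i$ by replacing $\pi$ on $(p_{i-1},p_i]$ with the constant $z/p_{i-1}$. This preserves monotonicity, and it raises the best value of $p\pi(p)$ at quantity $q$ to $z+\delta$. Part 1 follows. Part 2 holds because $p\pi(p)\le1$ in every market.

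On the altered interval, both probabilities lie in $[1/4,1/2]$ and differ by at most $\zeta/2$. One observation there has divergence at most $(\zeta/2)^2/(3/16)=4\zeta^2/3$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ is at most this number times the expected number of visits to the interval under $\mathbb P_0$. The intervals are disjoint and lie above $2z$, so one of them has at most $2\zeta\,\mathbb E_0N^+$ expected visits. Part 3 follows from $\zeta\le4\delta/3$. ∎

## C Regret Bounds

### C.1 Upper Bound in Theorem 1

The phases last $N_0=m\ell+(n-1)(m+1)$ rounds, and the regret in any round is at most $2$. By Lemma 4,
$$R_k\le2N_0+T(\tau_{n-1}+4\epsilon)\le2N_0+20\,T\,m^{-2^{2-n}}.$$
Take $m=\lceil(T/\ln T)^{2^{n-2}\gamma_n}\rceil$. Then $m^{-2^{2-n}}\le(\ln T/T)^{\gamma_n}$ and $m^3\le8(T/\ln T)^{1-\gamma_n}$.

If $n\le m^2$, then $N_0=O(m^3\ln T)$ and the bound follows. If $n>m^2$, then $(\ln T/T)^{\gamma_n}\ge n^{-2^{1-n}}\ge1/2$, and the trivial bound $2T$ suffices.

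Lemma 4 holds for every input price, so the behaviour of the firms above $k$ is irrelevant. ∎

### C.2 Lower Bound in Theorem 1

**The Markets:** Put $\omega=1/(4n)$ and $\lambda_k=(1-\omega)^{k-1}$, so that $3/4\le\lambda_k\le1$ for $k\le n$. For $1\le k<n$, let $\mu_k=z_{n-1-k}$ and define
$$y_n=\tfrac12,\qquad y_k=\omega\mu_k+(1-\omega)y_{k+1}.$$
Define $\tilde\mu_k=\tilde z_{n-1-k}$ and $\tilde y_k$ in the same way, starting from $\tilde y_n=\frac12-\Delta$, where
$$\Delta=\frac\omega{\lambda_n}\sum_{k<n}\lambda_k\delta_{n-1-k}.$$
Since $y_1=\omega\sum_{k<n}\lambda_k\mu_k+\lambda_ny_n$, this choice gives $\tilde y_1=y_1$. Also $\omega\delta_0\le\Delta\le1/192$. Each step of the recursion adds at most $\omega$, so $y_n\le y_k\le3/4$. The same holds with tildes.

Let $V_k$ be the ladder $v^{n-1-k}$ with its quantities multiplied by $\omega$, followed by the rung $(1,y_k)$. Define $\tilde V_k$ likewise. The ladders $V_1$ and $\tilde V_1$ differ only at the rung $(\omega,\mu_1)$, by $\delta_{n-2}$. Apply Lemma 5 with that rung marked.

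For $k\le n-2$, the ladder $V_k$ is the average of the scaled ladder $s^{n-2-k}$ followed by $(1,y_{k+1})$. By Lemmas 2 and 3, in $M_0$ we therefore have $W_k=W^{V_k}$ for all $k<n$. Finally, $V_{n-1}$ is the average of the ladder
$$\big((\omega/2,1),\ (\omega,2\mu_{n-1}-1),\ (1,y_n)\big).$$
Consequently,
$$W_k(c)\ge\max\{0,\ \omega(\mu_k-c),\ y_k-c\}\quad(k<n),\qquad W_n(0)\ge y_n.\tag{2}$$
In each $M_i$ with $i\ge1$, inequality (2) holds with tildes, and so do (3)–(6) below.

**Two Inequalities for a Single Round:** Fix arbitrary actions. Put $x_0=u(p,b)$ and $x_k=c_kb$ for $k\ge1$. Firm $k$ has regret $r_k=W_k(c_k)-x_{k-1}+x_k$. Let $e_k=x_k-y_{k+1}b$ for $0\le k<n$.

For $1\le k<n$, use $W_k\ge bW_k$ together with (2). The term $\omega(\mu_k-c)$ gives $r_k\ge(1-\omega)e_k-e_{k-1}$. The term $y_k-c$ gives $r_k\ge-e_{k-1}$. Hence $r_k\ge(1-\omega)e_k^+-e_{k-1}$, and telescoping yields
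$$\Psi:=\sum_{k<n}\lambda_kr_k\ \ge\ \lambda_ne_{n-1}^+-e_0.\tag{3}$$

Let $\chi=\mathbf 1\{p>y_1\}$, and let $X=x_{n-1}$ be the supplier's revenue. If $\chi=0$, then $x_0\le y_1b$. If $\chi=1$, then $x_0\le\omega$ by Lemma 5. Since $r_n\ge y_n-X$, inequality (3) gives
$$\Psi+\lambda_nr_n\ \ge\ \lambda_ny_n(1-b)+y_1b-x_0\ \ge\ \chi/5.\tag{4}$$
For $\chi=1$, the last step uses $y_1\ge y_n$ and $\lambda_ny_n-\omega\ge1/5$.

Next, $e_0\le\omega\chi$ and $e_{n-1}^+\ge(X-y_n)^+$. Since $|x|=2x^+-x$, inequality (3) also gives
$$\lambda_n|X-y_n|\ \le\ 2\Psi+2\omega\chi+\lambda_nr_n.\tag{5}$$

**Change of Measure:** Suppose that all regrets are at most $R$ in all these markets. Then $R\ge0$. Let $\bar X$ be the supplier's average revenue. Summing (4) and then (5) over the rounds gives
$$\mathbb E\sum_t\chi_t\le5nR,\qquad \mathbb E|\bar X-y_n|\le\frac{4nR}T.\tag{6}$$
Every price above $2\mu_1$ exceeds $y_1$. By Lemma 5, some $i\ge1$ therefore has
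$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le35\,n\,\delta_{n-2}^3R.$$

Suppose that $R\le T\Delta/(32n)$. By (6) and Markov's inequality, the event $\{\bar X>\frac12-\frac\Delta2\}$ has probability at least $3/4$ under $\mathbb P_0$ and at most $1/4$ under $\mathbb P_i$. Pinsker's inequality then gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge1/2$. In all cases,
$$R\ge\min\Big\{\frac{T\Delta}{32n},\ \frac1{70\,n\,\delta_{n-2}^3}\Big\}.\tag{7}$$

Choose $\rho=\frac12T^{-\gamma_n}$. Then $\Delta\ge T^{-\gamma_n}/(256n)$ and $\delta_{n-2}^{-3}\ge32^3\,T^{1-\gamma_n}$. Thus $R\ge2^{-13}n^{-2}T^{1-\gamma_n}$. Dividing by $4$ completes the proof. ∎

## D Equilibrium Proofs

### D.1 Proof of Theorem 2

**Upper Bound:** Take $m=\lfloor(N/(4\ln N))^{1/3}\rfloor$. If $m=0$, the bound is trivial. Otherwise phase 1 uses $m\ell\le N$ experiments, and the later phases use no demand data.

Output $(\hat a-h)^+$ with $h=h_{n-1}$, and assume the event of Lemma 4. If $\hat a\le h$, then $W_n(0)\le h+2\epsilon$. If $\hat a>h$, then
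$$(\hat a-h)Q_{n-1}(\hat a-h)\ge(\hat a-h)\big(\hat Q_{n-1}(\hat a)-h\big)\ge W_n(0)-2\epsilon-2h.$$
By (1), the loss is at most $\tau_n$ in both cases. The expected loss is thus at most $17m^{-2^{1-n}}=O((\ln N/N)^{\alpha_n})$.

**Lower Bound:** Apply Lemma 5 to $v^{n-1}$ and $\tilde v^{n-1}$, marking the last rung. By Lemmas 2 and 3, at positive prices $Q_{n-1}=Q^{s^0}$ in $M_0$, and $Q_{n-1}=Q^{\tilde s^0}$ in the other markets.

In $M_0$ the optimal revenue is $3/4$. Any price above $3/4$ earns at most
$$\max\{\tfrac12,\ (1-8\delta_0)(\tfrac34+\delta_0)\}\le\tfrac34-\delta_0.$$
In the other markets the optimal revenue is $3/4+\delta_0$, so any price at most $3/4$ loses at least $\delta_0$.

Take $\rho=\frac12N^{-\alpha_n}$. Then some $i\ge1$ has $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le7\delta_{n-1}^3N\le1/2$. By Pinsker's inequality, in one of $M_0$ and $M_i$ the output falls on the wrong side of $3/4$ with probability at least $1/4$. After rescaling, the expected loss there is at least $\delta_0/16=2^{-10}N^{-\alpha_n}$.

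Both bounds tend to zero exactly when $2^{-n}\ln N\to\infty$, which is the stated threshold. ∎

### D.2 Proof of Corollary 1

Use only $M_0$ and $M_1$, with the divergence bound $3\delta^2\mathbb E_0N^+$. In Appendix D.1, take $\rho=\frac12N^{-1/2^n}$. In Appendix C.2, the second term of (7) becomes $1/(30n\delta_{n-2}^2)$, and we take $\rho=\frac12T^{-1/(2^{n-1}+1)}$. The remaining steps are unchanged. ∎

### D.3 Regularity near Linear Demand

In a Gaussian market, let $w(p,c)=\max_b\{u(p,b)-cb\}$, and let $a_1(c)$ be an optimal retail price.

**Lemma 6.** *Fix $r\ge2$, and let $\sigma\to0$ and $\|\Gamma-\Gamma_0\|_{C^r}\to0$. Then $w\to(p-c)^+(1-p)$ uniformly, and in $C^r$ on compact subsets of $\{0<c<p<1\}$. For $1\le k\le r-1$, on each compact subset of $(0,1)$, firm $k$'s optimal price is eventually unique, and*
$$a_k(c)\to\frac{1+c}2,\qquad Q_k(c)\to\frac{1-c}{2^k}\qquad\text{in }C^{r-k}.$$

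*Proof.* Uniform convergence follows from $|u(p,b)-p\min\{1-p,b\}|\le\sigma+\|\Gamma-\Gamma_0\|_\infty$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\Lambda(z)=\mathbb E(z-\xi)^+$. On a compact subset of $\{0<c<p<1\}$, the critical-fractile order $\Gamma(p)+\sigma\Phi^{-1}(1-c/p)$ eventually lies in $(0,1)$. Hence
$$w(p,c)=(p-c)\Gamma(p)-\sigma p\,\varphi\big(\Phi^{-1}(c/p)\big)+\sigma p\,\Lambda\big(-\Gamma(p)/\sigma\big).$$
The function $\Lambda$ and its derivatives have Gaussian decay at $-\infty$. This gives convergence in $C^r$.

We now use a consequence of the implicit function theorem. Suppose that objectives converge uniformly, and also in $C^s$, $s\ge2$, near the unique nondegenerate interior maximizer of the limit. Then their maximizers are eventually unique and converge in $C^{s-1}$ as functions of the parameter.

Applied to $w$, this proves the claim for $a_1$ and for $Q_1(c)=-\partial_cw(a_1(c),c)$. For $k\le r-2$, apply it to $(a-c)^+Q_k(a)$. This objective converges uniformly up to $a=1$, because $Q_k$ is nonnegative and monotone and its limit vanishes at $1$. The claim follows for $a_{k+1}$ and for $Q_{k+1}=Q_k\circ a_{k+1}$. ∎

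### D.4 Proof of Theorem 3

**The Linear Market:** Symbols without tildes refer to $\Gamma_0$. Let $K=[1/4,\,1-2^{-n-1}]$, and apply Lemma 6 with $r=n+1$. For small $\sigma$ and every $k<n$, the following hold on $K$:

- $Q_k$ is positive and $C^2$, with strictly negative derivative;
- $1/4\le a_k'\le1$ and $a_k(c)>c$.

The supplier's revenue $f(a)=aQ_{n-1}(a)$ converges uniformly to $2^{1-n}a(1-a)$, so it has a maximizer $a^*$ near $1/2$. A supplier price $a$ near $a^*$ induces the path
$$c_{n-1}=a,\qquad c_{k-1}=a_k(c_k),\qquad p_0=a_1(c_1).$$
Each $c_k$ is near $1-2^{k-n}$, which is in the interior of $K$.

If $\beta\ge3$, apply Lemma 6 also with $r=\beta$. After decreasing $\sigma_0$ and $\iota$, the order functions of firms $k\le\beta-2$ are bounded in $C^2(K)$, uniformly over $\mathcal C_\beta(\iota)$. Decreasing $\iota$ only shrinks the class.

From now on $\sigma$ and $\iota$ are fixed. The letter $C$ denotes positive constants that do not depend on $a$ or on the small parameter $h$ below.

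We need two growth estimates. For $c'$ near $c_1$,
$$w(a_1(c'),c)\le W_1(c)-(c-c')^2/C\qquad(0\le c\le a_1(c')).\tag{8}$$
To see this, first let $|c-c'|\le2^{-n-2}$. For small $\sigma$, we have $\partial_p^2w(\cdot,c)\le-1$ between $a_1(c)$ and $a_1(c')$, so the gap is at least $(c-c')^2/32$. For all other $c$, the gap is within $2\sigma$ of $(a_1(c')-(1+c)/2)^2$. It is therefore bounded away from zero when $\sigma$ is small.

For $k\le n-2$, $c'$ near $c_{k+1}$ and $a'=a_{k+1}(c')$,
$$(a'-c)Q_k(a')\le W_{k+1}(c)-(c-c')^2/C\qquad(0\le c\le1).\tag{9}$$
Indeed, the left side is the tangent to $W_{k+1}$ at $c'$, and $W_{k+1}$ is convex on $[0,1]$ and strongly convex on $K$.

**The Bump:** Fix a smooth $\psi\ge0$ supported in $(-1,1)$, with $\psi(0)>0$ and with derivatives of orders $0,\dots,\beta$ bounded by $1$. Tildes now refer to the curve
$$\tilde\Gamma(p)=1-p+\iota h^\beta\psi\big((p-p_0)/h\big),$$
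which lies in $\mathcal C_\beta(\iota)$. Define heights and widths by
$$H_1=h^\beta,\qquad B_k=\max\{h,\sqrt{H_k}\},\qquad H_{k+1}=H_k/B_k.$$
Then $B_k=h$ for $k\le\beta-1$, and $B_k=H_{k+1}=B_{k+1}^2$ for $k\ge\beta-1$. In particular,
$$\eta:=H_n=B_{n-1}=h^{2^{\beta-n}}.$$

**Propagation:** We claim that, for every $k<n$,
$$\tilde W_k=W_k\ \text{ outside }\ I_k=[c_k-CB_k,\,c_k+CB_k],\qquad \max(\tilde W_k-W_k)\ge H_k/C.\tag{10}$$

Consider $k=1$. We have $0\le\tilde w-w\le h^\beta$, and $\tilde w=w$ unless $|p-p_0|<h$ and $c<p$. Any such $p$ equals $a_1(c')$ for some $c'$ with $|c'-c_1|\le4h$. By (8), $\tilde w(p,c)\le W_1(c)$ whenever $|c-c_1|>CB_1$. This proves the first statement. For the second, take $q=Q_1(c_1)$. Then
$$\tilde u(p_0,q)-u(p_0,q)=p_0\int_0^{\iota h^\beta\psi(0)}\mathbb P(0<1-p_0+s+\sigma\xi<q)\,ds\ge h^\beta/C.$$

Now assume (10) for $k$. By Lemma 1, $\tilde Q_k=Q_k$ on $(0,1]\setminus I_k$. The integral of $\tilde Q_k-Q_k$ over some interval is at least $H_k/C$, and $I_k$ has length $O(B_k)$. Therefore
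$$\tilde Q_k(a')\ge Q_k(a')+H_{k+1}/C\quad\text{for some }a'\in I_k.\tag{11}$$
We also have
$$|\tilde Q_k-Q_k|\le CB_{k+1}^2\quad\text{on }I_k.\tag{12}$$
For $k\le\beta-2$, this holds because the difference is bounded in $C^2$ and vanishes outside an interval of length $O(h)$. For $k\ge\beta-1$, monotonicity traps both functions between the values of $Q_k$ at the ends of $I_k$. They then differ by at most $CB_k=CB_{k+1}^2$.

Let $k\le n-2$. Every $a'\in I_k$ equals $a_{k+1}(c')$ for some $c'$ with $|c'-c_{k+1}|\le CB_k$. For the price $a'$ in (11),
$$\tilde W_{k+1}(c')\ge(a'-c')\tilde Q_k(a')\ge W_{k+1}(c')+H_{k+1}/C.$$
Next, suppose that $|c-c_{k+1}|$ exceeds a large multiple of $B_{k+1}$. By (9), (12) and $B_k\le B_{k+1}$, every price in $I_k$ earns strictly less than $W_{k+1}(c)$ in both markets. Every other price earns the same in both. Hence $\tilde W_{k+1}(c)=W_{k+1}(c)$. This proves (10).

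**The Supplier Must Find the Bump:** Suppose that $|a-a^*|\le\nu\sqrt\eta$, and take $a'$ from (11) with $k=n-1$. Since $f$ is $C^2$ with an interior maximum at $a^*$,
$$a'\tilde Q_{n-1}(a')\ge f(a^*)-C(\nu^2\eta+\eta^2)+\eta/C.$$
Fix a small enough $\nu>0$. For small $h$, the right side exceeds $f(a^*)$ by a constant multiple of $\eta$. Every price outside $I_{n-1}$ earns at most $f(a^*)$, and so has loss $\Omega(\eta)$ in the perturbed market.

**Change of Measure:** Apply the construction to the supplier prices $a^*+iC_0h$, for $i=1,\dots,J=\lfloor\nu\sqrt\eta/(C_0h)\rfloor$. Since $a_k'\ge1/4$, we can choose the constant $C_0$ so that the $J$ bumps have disjoint supports. Let $I^{(i)}$ be the interval $I_{n-1}$ of the $i$th bump.

Fix a procedure with output $\hat a$. Let $\mathbb P_i$ be the law of its history under the $i$th bump, and let $\mathbb P_0$ be the law under $\Gamma_0$.

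Since $h\le\eta$, each price lies in at most $C\eta/h$ of the intervals. For small $h$, it follows that
$$\frac1J\sum_i\mathbb P_0(\hat a\in I^{(i)})\le C\sqrt\eta\le\frac14.$$
Each experiment meets at most one bump, where it contributes divergence at most $h^{2\beta}/(2\sigma^2)$. Thus
$$\frac1J\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{Nh^{2\beta}}{2\sigma^2J}\le CN\,h^{2\beta+1}\eta^{-1/2}=CN\eta^\kappa.$$

For large $N$, choose $h$ so that the last expression equals $1/8$. Then $\eta=\Theta(N^{-1/\kappa})$. By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is at most $1/4$. Hence some $i$ has $\mathbb P_i(\hat a\notin I^{(i)})\ge1/2$. The expected loss in that market is $\Omega(\eta)=\Omega(N^{-1/\kappa})$. ∎
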